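# Congruence Tests for the Minimax Property of Independence Systems

Claude

*Autonomous unpublished manuscript*

ABSTRACT

For $m$ independence systems on $n$ elements, let $f(w)$ be the least sum of weighted ranks over all integer splittings of a weighting $w$. The family has the *minimax property* if $f(w)$ always equals the maximum weight of a common independent set. Faragó stated that this happens exactly when $f(2w)$ is always even. We show that this criterion fails already for three matroids, and we determine which of its generalizations are valid. For integers $k,q\ge2$, the condition "$f(kw)\equiv kf(w)\pmod q$ for all $w$" characterizes the minimax property if and only if $k\not\equiv0,1\pmod q$. The same conditions characterize total dual integrality of feasible systems with integer data that include the bounds $0\le z\le1$. We also show that divisibility of every $f(kw)$ by $k$ forces the minimax equality on multiples of $k$ when $k>n\min(m,n)/2$, but not when $m\ge2$ and $2\le k\le(n+2)/6$.

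## 1. Introduction

By Edmonds' theorem [2], the maximum weight of a common independent set of two matroids equals the minimum $f(w)$ of the sum of their weighted ranks over all integer splittings of the weighting $w$. Faragó [4] asked which families of independence systems obey the same formula. His main theorem asserts that they are those for which $f(2w)$ is always even. That assertion is false, as an example in Section 2 shows.

The closest valid result known to us is the doubling criterion, due to Lovász [9] for hypergraphs and to Schrijver and Seymour for linear systems (see [11] and [10, Chapter 22]). In the present setting it says that the identity $f(2w)=2f(w)$ characterizes the minimax property. More recently, Abdi, Cornuéjols, Guenin and Tunçel [1] and Guenin and Tunçel [8] derived integrality of polyhedra from the existence of optimal dual solutions with restricted denominators. All these hypotheses require two optima to be equal.

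We show that information on residues is enough, and we find exactly which residues work. Theorem 1 decides every test of the form $f(kw)\equiv kf(w)\pmod q$. Faragó's test is the case $k=q=2$, which is invalid, while $f(2w)\equiv2f(w)\pmod4$ and $f(5w)\equiv-f(w)\pmod3$ are valid. Theorem 2 shows that pure divisibility does give a weaker conclusion when $k$ is large. For any fixed number $m\ge2$ of systems, it determines the order of magnitude of the $k$ required.

## 2. Definitions, problem statement

Let $S$ be a set of $n\ge1$ elements. We identify subsets of $S$ with their characteristic vectors and elements with unit vectors, and write $x(A)=\sum_{e\in A}x_e$. An *independence system* is a nonempty family of subsets of $S$ closed under taking subsets. For independence systems $\mathcal F_1,\dots,\mathcal F_m$ put

$$r_i(x)=\max\{x(A):A\in\mathcal F_i\},\qquad \nu(w)=\max\{w(A):A\in\mathcal F_1\cap\dots\cap\mathcal F_m\},$$

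$$f(w)=\min\Big\{\sum_i r_i(x_i):\ x_i\in\mathbb Z^S,\ \sum_i x_i=w\Big\}\qquad(w\in\mathbb Z^S).\tag{1}$$

Replacing negative entries by zero changes none of $r_i$, $\nu$ and $f$. For $w\ge0$ the $x_i$ can be taken nonnegative, as they are in [4]. We always have $\nu\le f$.

**Definition** ([4]). *The family has the* minimax property *if $f(w)=\nu(w)$ for all $w\in\mathbb Z_+^S$.*

It is convenient to work in a wider setting. A *cube system* is a finite system of inequalities $a_j\cdot z\le b_j$ with integer data which includes $-z_e\le0$ and $z_e\le1$ for all $e\in S$, and whose solution set $P$ is nonempty. For $w\in\mathbb Z^S$ let

$$g(w)=\max\{w\cdot z:z\in P\}=\min\Big\{\sum_j y_jb_j:\ y\ge0,\ \sum_j y_ja_j=w\Big\},$$

and let $f(w)$ be the same minimum over integer vectors $y$. The system is *totally dual integral* (TDI) if $f=g$. Clearly $f(0)=0$, $f(e)\le1$ and $f(-e)\le0$, and

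$$g\le f,\qquad f(u+w)\le f(u)+f(w),\qquad f(w+e)-f(w)\in\{0,1\}.\tag{2}$$

We use two standard facts (see [10, Chapter 22]). Every integral polytope is the solution set of a TDI system with integer data [5]. A rational polytope is integral if every integer objective has an integer maximum on it [3].

Given a family, choose such a TDI system, with the bounds $0\le z\le1$ included, for each polytope $P_i=\operatorname{conv}\mathcal F_i$. Their union is a cube system with $P=\bigcap_iP_i$. Grouping the multipliers according to $i$ shows that its function $f$ is the function (1). Moreover $\nu\le g$, with equality everywhere exactly when $P$ is integral. Hence the family has the minimax property if and only if this cube system is TDI.

**Example.** Split six elements into pairs $S_1,S_2,S_3$, and take the three matroids $\mathcal F_i=\{A:|A\setminus S_i|\le2\}$. The inequality $z(S\setminus S_i)\le2$ and the bounds form a TDI system for $P_i$. So $g(w)$ and $f(w)$ are the minima of

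$$2(\lambda_1+\lambda_2+\lambda_3)+\sum_i\sum_{e\in S_i}\max\Big(0,\ w_e-\sum_{j\ne i}\lambda_j\Big)$$

over real and over integer $\lambda\ge0$, respectively. The real minimum is attained at a point determined by three equations of the form $\lambda_i=0$ or $\lambda_i+\lambda_j=\text{integer}$. At such a point all the numbers $2\lambda_i$ and $\lambda_i+\lambda_j$ are integers. Therefore $g(w)$ is an integer and $f(2w)=2g(w)$ is even. For the all-one weighting, however, $\nu=3$ and $f=4$.

This contradicts Theorem 1 of [4]. The underlying phenomenon, an integral polytope with only half-integral duals, is familiar from $b$-matchings and from the clutter $Q_6$ [12]. The gap in [4] is in the case $f(2w_0-2e_i)=f(2w_0)$. There the double of a splitting of $w_0-e_i$ is used as a splitting of $2w_0$, although its sum is $2w_0-2e_i$.

**Definition.** *Let $k,q\ge2$ be integers. A family, or a cube system,* passes the $(k,q)$-test *if*

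$$f(kw)\equiv kf(w)\pmod q\qquad\text{for all }w\in\mathbb Z^S.\tag{3}$$

For a family it is enough to require (3) for $w\ge0$. The minimax property implies (3) for all $k$ and $q$. Our problem is to decide when the converse holds.

## 3. Results

**Theorem 1.** *Let $k,q\ge2$ be integers.*

(a) *Suppose $k\not\equiv0,1\pmod q$. A cube system is TDI if and only if it passes the $(k,q)$-test. In particular, a family of independence systems has the minimax property if and only if it passes this test.*

(b) *Suppose $k\equiv0$ or $k\equiv1\pmod q$. Then some family of independence systems passes the $(k,q)$-test and does not have the minimax property. Moreover, there is a single family on eight elements which does not have the minimax property and satisfies $f(lw)=l\nu(w)$ for all $w$ and all integers $l\ge2$.*

**Proof of (a).** If the system is TDI, then $f=g$ is positively homogeneous and (3) holds. Conversely, assume (3).

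*Step 1: $P$ is integral.* We use the periodic function of Gomory's asymptotic theory [6]. Let $v$ be a vertex of $P$, and let $C$ be the set of nonnegative integer combinations of the rows $a_j$ that are tight at $v$. The function $h(w)=f(w)-v\cdot w$ is nonnegative and subadditive, has values of bounded denominator, and vanishes on $C$. Thus $h(u+c)\le h(u)$ for $c\in C$, and we can define

$$\pi(u)=\min_{c\in C}h(u+c)\qquad(u\in\mathbb Z^S).$$

If $c$ attains this minimum, so does every member of $c+C$. Consequently, any finitely many vectors $u$ have a common minimizer. The function $\pi$ is subadditive, $\pi(0)=0$, and $\pi(u+c)=\pi(u)$ for $c\in C$. So $\pi$ is invariant under the lattice generated by $C$, which has rank $n$ because $v$ is a vertex.

Fix $e\in S$, and for $t\in\mathbb Z$ put

$$\psi(t)=tv_e+\pi(te),\qquad\varepsilon(t)=\psi(t+1)-\psi(t).$$

Then $\psi$ is subadditive, $\psi(0)=0$, and $\varepsilon$ is periodic with mean value $v_e$. If $c$ is a minimizer for $te$, then

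$$\psi(t)=f(te+c)-f(c).$$

Hence $\psi$ is integer-valued. Taking a common minimizer for $te$ and $(t+1)e$, we get $\varepsilon(t)\in\{0,1\}$ from (2). If $c$ is a common minimizer for $te$ and $kte$, then $kc$ is also a minimizer for $kte$, and (3) gives

$$\psi(kt)=f(k(te+c))-f(kc)\equiv k\psi(t)\pmod q.$$

Consider the sums of $k$ consecutive terms,

$$W(t)=\psi(t+k)-\psi(t)=\varepsilon(t)+\dots+\varepsilon(t+k-1).$$

They satisfy $|W(t+1)-W(t)|\le1$ and

$$W(kt)\equiv k\,\varepsilon(t)\pmod q.\tag{4}$$

Let $p$ be the least period of $\varepsilon$. The left side of (4) has period $p/\gcd(p,k)$ in $t$, and it determines $\varepsilon(t)$ because $k\not\equiv0\pmod q$. Hence $\gcd(p,k)=1$. Every integer is therefore congruent modulo $p$ to a multiple of $k$. By (4), *every* value of $W$ is congruent to $0$ or $k$ modulo $q$.

Suppose that $\varepsilon$ takes both values $0$ and $1$. Subadditivity gives $\varepsilon(t)\le\varepsilon(0)$ and $W(t)\le W(0)$ for all $t$. So $\varepsilon(0)=1$ and $W(0)\equiv k$. By (4), $W$ also takes a value congruent to $0$, and this value is smaller than $W(0)$. Since $W$ moves in steps of at most one, it takes the value $W(0)-1\equiv k-1$. But $k-1$ is congruent to neither $0$ nor $k$, a contradiction.

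Thus $\varepsilon$ is constant and $v_e\in\{0,1\}$. As $v$ and $e$ were arbitrary, $P$ is integral.

*Step 2: $f=g$.* By Step 1 the function $\delta=f-g\ge0$ is integer-valued, and (3) gives

$$\delta(kw)\equiv k\,\delta(w)\pmod q.\tag{5}$$

Suppose $\delta(w_0)>0$. Let $v$ be a vertex of $P$ that maximizes $w_0$, define $C$ as before, and let $K$ be the set of all integer weightings maximized at $v$. Put $s_e=e$ if $v_e=1$ and $s_e=-e$ if $v_e=0$. Let $R$ be the set of nonnegative integer combinations of the $s_e$. These vectors are rows tight at $v$, so $R\subseteq C\subseteq K$ and $K+R\subseteq K$. On $K$ we have $\delta(w)=f(w)-v\cdot w$, so (2) yields

$$\delta(w)-1\le\delta(w+s_e)\le\delta(w)\qquad(w\in K).\tag{6}$$

Let $M=\sum_j\|a_j\|_\infty$ and $u^*=M\sum_es_e$. We claim that

$$\delta=0\quad\text{on }K+u^*.\tag{7}$$

Indeed, any $w\in K$ can be written as $\sum_jy_ja_j$, with real $y_j\ge0$ and using only rows tight at $v$. The integer vector $w-\sum_j\lfloor y_j\rfloor a_j$ has entries of absolute value at most $M$, so adding $u^*$ to it gives a member of $R$. Hence $w+u^*\in C$, which proves (7).

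Walk from $w$ to $w+u^*$ by steps $s_e$. Then (6) and (7) show that

$$\text{if }w\in K\text{ and }\delta(w)\ge1,\text{ then }\delta\text{ takes the value }1\text{ on }w+R.\tag{8}$$

We now prove by induction that $\delta$ takes the value $1$ on $K+u$ for every $u\in R$. For $u=0$, apply (8) to $w_0$. Next let $w\in K+u$ with $\delta(w)=1$, and let $e\in S$. We have $kw\in K+ku\subseteq K+u$. By (5), the nonnegative integer $\delta(kw)$ is congruent to neither $0$ nor $1$, so it is at least $2$. By (6), $\delta(kw+s_e)\ge1$. Now (8) supplies a vector with $\delta=1$ in $K+u+s_e$, completing the induction.

The case $u=u^*$ contradicts (7). Hence $f=g$. ■

**Proof of (b).** Choose an integer $N\ge2$ and a set $J\subseteq\{0,\dots,N\}$ containing $0$ and $N$. Let $S$ be the disjoint union of $U$ and $V$, where $|U|=2$ and $|V|=2N$. The *type* of a set $A$ is the pair $(|A\cap U|,|A\cap V|)$. Let $\mathcal F$ consist of $U$ and all subsets of sets of type $(1,N)$. Our family consists of the systems

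$$\mathcal K_j=\{A:\ j|A\cap U|+|A\cap V|\le N+j\}\qquad(j\in J),$$

$$\mathcal L_B=\mathcal F\cup2^B\qquad(B\text{ of type }(1,N+1)).$$

Each contains $\mathcal F$, and $\mathcal K_0\cap\mathcal K_N=\mathcal F$. So $\mathcal F$ is their intersection.

Write $[\alpha,\beta]$ for the weighting equal to $\alpha$ on $U$ and to $\beta$ on $V$. Call $w\in\mathbb Z_+^S$ *balanced* if $w=[\alpha,\beta]$ with $0\le\alpha\le N\beta$. Sums of balanced weightings are balanced. Put $\delta=f-\nu$.

*Claim. For $w\in\mathbb Z_+^S$, we have $\delta(w)=1$ if $w=[\alpha,\beta]$ is balanced and $\alpha$ is not a sum of $\beta$ members of $J$, repetitions allowed. In all other cases $\delta(w)=0$.*

Let $a\le a'$ be the two weights on $U$, and let $T$ be the sum of the $N$ largest weights on $V$. Then

$$\nu(w)=a'+\max(a,T).$$

If $w(B)\le\nu(w)$ for some $B$ of type $(1,N+1)$, then assigning all of $w$ to $\mathcal L_B$ shows that $\delta(w)=0$.

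We first prove $\delta(w)=0$ for unbalanced $w$, by induction on $w(S)$. If $w$ vanishes at an element of $V$, any $B$ containing that element has $w(B)\le\nu(w)$. So assume $w\ge1$ on $V$. There are three cases.

- If $a\ge N$, put $w'=w-[N,1]$. Then $\nu(w')=\nu(w)-2N$, and $f([N,1])\le2N$ by $\mathcal K_N$. Hence $\delta(w)\le\delta(w')=0$, since $w'$ is nonnegative and unbalanced.
- If $a\le T-N$, put $w'=w-[0,1]$. Then $\nu(w')=\nu(w)-N$, and $f([0,1])\le N$ by $\mathcal K_0$. We conclude in the same way.
- Otherwise $a<N$ and $T<2N$. Then at least $N+1$ elements of $V$ have weight $1$, so some $B$ has $w(B)=a+N+1$. Since $w\ne[a,1]$, we have $a'>a$ or $T>N$. Thus $\nu(w)\ge a'+T\ge w(B)$.

Now let $w=[\alpha,\beta]$ be balanced. Then $\nu(w)=\alpha+N\beta$, and every set of type $(1,N)$ is optimal. For $e\in U$ the weighting $w+e$ is unbalanced, so

$$f(w)\le f(w+e)=\nu(w+e)\le\nu(w)+1.$$

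If $\alpha$ is a sum of $\beta$ members of $J$, then $w$ is a sum of $\beta$ vectors $[j,1]$ with $j\in J$. Assigning each of these to its $\mathcal K_j$ gives $f(w)\le\alpha+N\beta$.

Conversely, suppose $f(w)=\nu(w)$, and take an optimal nonnegative splitting. For each of its parts $x$, every set of type $(1,N)$ must have maximum $x$-weight in the corresponding system. Thus $x=[\alpha',\beta']$ for some $\alpha',\beta'$, and its rank is $\alpha'+N\beta'$. In $\mathcal L_B$, the set $B$ forces $\beta'=0$, and then $U$ forces $\alpha'=0$. In $\mathcal K_j$, the sets of types $(0,N+j)$ and $(2,N-j)$ force $\alpha'=j\beta'$. So $\alpha$ is a sum of $\beta$ members of $J$. The claim is proved.

Take $N=3$ and $J=\{0,2,3\}$, so that $n=8$. The sums of $\beta$ members of $J$ are all the integers in $[0,3\beta]$ except $1$. So $\delta(w)=1$ exactly for $w=[1,\beta]$ with $\beta\ge1$. The minimax property fails, but $f(lw)=l\nu(w)$ for all $l\ge2$. This family passes the $(k,q)$-test whenever $k\equiv0\pmod q$.

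If $k\equiv1\pmod q$, take $N=k+1$ and $J=\{0,N\}$. Now $\delta(w)=1$ exactly for the balanced $w=[\alpha,\beta]$ with $N\nmid\alpha$, so the minimax property fails. Since $k$ and $N$ are coprime, $\delta(kw)=\delta(w)$. Therefore

$$kf(w)-f(kw)=(k-1)\delta(w)\equiv0\pmod q.\qquad■$$

Faragó's condition is the case $k=2$ of the requirement that $k$ divide every $f(kw)$. By Theorem 1(b), even all these requirements together do not imply the minimax property. One may still hope for the minimax equality on multiples of $k$, as in the Example. Whether this follows depends on the size of $k$.

**Theorem 2.** *Let $k,m\ge2$, and consider families of $m$ independence systems on $n$ elements.*

(a) *Suppose $k>\frac12n\min(m,n)$. Then $k$ divides $f(kw)$ for all $w$ if and only if $f(kw)=k\nu(w)$ for all $w$. In that case $P$ is integral.*

(b) *Suppose $k\le(n+2)/6$. Then there is a family for which $k$ divides $f(kw)$ for all $w$, but $P$ is not integral and $f(kw)>k\nu(w)$ for some $w$.*

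**Proof of (a).** Put $m'=\min(m,n)$. We first show that

$$f\le g+nm'/4.\tag{9}$$

A basic optimal dual solution for $w$ has at most $n$ nonzero multipliers. It gives a splitting of $w$ into real vectors $x_i$, at most $m'$ of them nonzero, with $\sum_i r_i(x_i)\le g(w)$.

Fix a coordinate. The fractional parts of these at most $m'$ vectors sum to an integer $s$ there. Round up the $s$ entries with the largest fractional parts, and round the others down. The sum is preserved, and the upward changes total at most $s-s^2/m'\le m'/4$. Raising an entry by some amount raises $r_i$ by at most that amount, and lowering an entry does not raise $r_i$. Treating all coordinates in this way proves (9).

Assume that $k$ divides every $f(kw)$. By (9), the number $\eta(w)=f(kw)/k-g(w)$ lies in $[0,\frac12)$. Hence $\eta(2w)-2\eta(w)$ is an integer of absolute value less than $1$, so it is $0$. Thus $\eta(2^jw)=2^j\eta(w)$ for all $j\ge0$, which forces $\eta(w)=0$. So $g$ is integer-valued, $P$ is integral, and $f(kw)=kg(w)=k\nu(w)$. The converse is immediate. ■

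**Proof of (b).** We may repeat a system and add elements that lie in no independent set. So it suffices to treat $m=2$ and $n=6k-2$.

Put $d=3k-1$. Let $S$ be the disjoint union of $U$ and $V$, where $|U|=d-k=2k-1$ and $|V|=d+k$. Define

$$\mathcal M=\{A:\ |A|\le d,\ |A\cap U|\le k-1\},$$

$$\mathcal F_1=\mathcal M\cup2^U\cup2^V,\qquad\mathcal F_2=\{A:|A|\le d\}.$$

The common independent sets form $\mathcal M\cup2^U$. We claim that for every $w\in\mathbb Z_+^S$,

$$f(kw)=kt,\qquad\text{where }t=\max\big(\nu(w),\lceil w(S)/2\rceil\big).\tag{10}$$

This suffices. The weighting equal to $2$ on $U$ and $1$ on $V$ has $\nu(w)=4k-2$ and $w(S)=8k-3$, so $f(kw)>k\nu(w)$. The point $\frac12(U+V)$ lies in $P$ and has weight greater than $\nu(w)$, so $P$ is not integral.

The inequality $z(S)\le d$ and the bounds form a TDI system for $P_2$. Since the bounds also hold on $P_1$,

$$f(kw)=\min_{\lambda\in\mathbb Z_+}\ \max_{A\in\mathcal F_1}\big(kw(A)+\lambda(d-|A|)\big).$$

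The sets $U$ and $V$ contribute $k(w(U)+\lambda)$ and $k(w(V)-\lambda)$. The larger of these is at least $k\lceil w(S)/2\rceil$. Together with $f\ge\nu$, this gives $f(kw)\ge kt$.

For the opposite inequality we need an integer $\lambda$ such that

$$kw(A)+\lambda(d-|A|)\le kt\qquad(A\in\mathcal F_1).\tag{11}$$

Its sign does not matter. If a negative $\lambda$ works, then so does $0$, because members of $\mathcal F_1$ of size at most $d$ have weight at most $\nu(w)$.

Let $X$ consist of $d$ heaviest elements of $V$, and let $\beta$ be the least weight in $X$. Put

$$y_e=w_e-\beta\quad(e\in S),\qquad\tau=t-d\beta,\qquad\sigma=y(X).$$

Then $y\ge0$ on $X$, $y\le0$ on $V\setminus X$, and $y(S)\le2\tau$. Every $A\in\mathcal M$ extends by elements of $X$ to a member of $\mathcal M$ of size $d$. Hence $y(A)\le\tau$ for $A\in\mathcal M$, and in particular $0\le\sigma\le\tau$.

Let $U^+=\{e\in U:y_e>0\}$, and choose

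$$\mu=\max(0,\ y(U^+)-\tau),\qquad\lambda=k\beta-\mu.$$

Then (11) becomes

$$ky(A)+\mu(|A|-d)\le k\tau.\tag{12}$$

This holds for $A\in\mathcal M$. It holds for $A\subseteq U$, where the left side is at most $k(y(U^+)-\mu)$.

There remain the sets $A\subseteq V$ of size $d+j$ with $1\le j\le k$. For these $y(A)\le\sigma$, so (12) follows whenever $j\mu\le k(\tau-\sigma)$. We may assume $\mu>0$.

Let $\gamma$ be the largest $y$-weight of a set of at most $k-1$ elements of $U$. Adding $2k$ heaviest elements of $X$ to such a set gives a member of $\mathcal M$. So $\gamma+2k\sigma/d\le\tau$, that is,

$$\gamma\le(\tau-\sigma)+\frac{k-1}{d}\,\sigma.$$

Put $\theta=2$ if $U^+\ne U$, and $\theta=(2k-1)/(k-1)$ if $U^+=U$. In both cases $|U^+|\le\theta(k-1)\le d$. Hence

$$y(U^+)\le\theta\gamma\le\theta(\tau-\sigma)+\sigma,\qquad\text{and so}\qquad\mu\le(\theta-1)(\tau-\sigma).$$

This gives $j\mu\le k(\tau-\sigma)$ unless $U^+=U$ and $j=k$. In that last case $A=V$, and the left side of (12) is $k(y(V)+y(U)-\tau)\le k\tau$. This proves (10). ■

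The algorithmic result of [4] assumes the minimax property itself, so the Example does not affect it. Our criteria yield the following version, by a standard use of the ellipsoid method.

**Corollary.** *Suppose that a family passes a $(k,q)$-test with $k\not\equiv0,1\pmod q$, or that $k$ divides every $f(kw)$ for some $k>\frac12n\min(m,n)$. If each $r_i$ can be evaluated in polynomial time, then a common independent set of maximum weight can be found in polynomial time.*

**Proof.** By Theorems 1 and 2, $P$ is integral. (For $m=1$ this is trivial.) Number the elements $0,\dots,n-1$. For integer $x$, evaluate $r_i$ at the weights $2^nx_e+2^e$. The last $n$ binary digits of the value exhibit an $x$-optimal member of $\mathcal F_i$. Polynomial-time optimization and separation are equivalent for rational polytopes of polynomially bounded vertex or facet complexity [7, Chapter 6]. We can therefore separate over each $P_i$, hence over $P$, and then find an optimal vertex of $P$. ■

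## 4. Concluding remarks

When $q>k$, Theorem 1(a) has a short direct proof. The quantity $kf(w)-f(kw)$ changes by at most $k$ in a unit step, so under (3) it vanishes identically. Then $f(w)=\lim_j f(k^jw)/k^j=g(w)$, as in the doubling criterion. The two steps of our proof are needed for $q\le k$.

Every integer is congruent to $0$ or $1$ modulo $2$, so no $(k,2)$-test is valid. A parity criterion can be recovered by looking at neighbouring weightings: *a family has the minimax property if and only if, for all $w\in\mathbb Z_+^S$ and $e\in S$, both $f(2w)$ and $f(2w+e)-f(w)-f(w+e)$ are even.* Necessity follows from $\nu(2w+e)=\nu(w)+\nu(w+e)$. For sufficiency, suppose $f(2w)=2f(w)$. The second condition and (2) give $f(2w+e)=f(w)+f(w+e)$. The first condition and (2) then give $f(2w+2e)=2f(w+e)$. By induction $f(2w)=2f(w)$ for all $w\ge0$, and Theorem 1(a) applies.

We leave two questions open. First, Theorem 2 places the threshold for $k$ at order $n$ for each fixed $m\ge2$, but for unbounded $m$ only between orders $n$ and $n^2$. What is its true order? Second, the system $\mathcal F_1$ in Theorem 2(b) is not a matroid. For families of matroids, does evenness of every $f(2w)$ imply $f(2w)=2\nu(w)$?
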